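\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sy}{\mathrm{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Flat}{Flat}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Non-Diagonal Gaussian Mixtures from Three Moments]
{Learning Generic Gaussian Mixtures with Linearly Constrained Covariances from Three Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

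\begin{abstract}
We study which Gaussian mixtures with non-diagonal covariance matrices can be learned from moments of order at most three. Let the $r$ covariance matrices lie in a known linear space $L$ of symmetric $d\times d$ matrices that contains the diagonal ones. Let $r\le d/4+1$ and let the parameters be generic. We prove that the weights and means are determined whenever $\codim L>(r-2)d$, whatever the equations of $L$ are. This bound is asymptotically sharp for $r=o(d)$. One linear rank condition then decides whether the covariance matrices are determined. The determined parameters are computed in time polynomial in $d$ and in the logarithms of the condition numbers and the inverse accuracy. For every $L$ containing the diagonal matrices, the algorithm reaches a quarter of the largest number of components that three moments can identify.
We also treat covariance matrices supported on a common unknown graph. For polynomially bounded, nondegenerate parameters with randomly rotated means and slightly perturbed variances, polynomially many samples and operations suffice when the number of components and the degree of the graph are at most a small constant times $d$.
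\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\re^d$ be drawn from a Gaussian mixture model with $r\ge2$ components. That is, with probability $\omega_i>0$ it has the distribution $\mathcal N(\mu_i,\Sigma_i)$, where $\Sigma_i$ is positive definite. The method of moments estimates the tensors $M_j:=\bE[y^{\otimes j}]$ from samples and solves for $\omega_i,\mu_i,\Sigma_i$. Low orders are preferred, because $M_j$ quickly becomes expensive to store and to estimate as $j$ grows. The first two moments see the covariance matrices only through $\sum_i\omega_i\Sigma_i$. So three is the lowest order that can work.

Write $\nu_i:=\mu_i-M_1$. Knowing $M_1,M_2,M_3$ is the same as knowing $M_1$ and the central moments
\begin{equation}\label{eq:K}
K_2=F_2+\sum_{i=1}^r\omega_i\Sigma_i,\qquad
K_3=F_3+3\sum_{i=1}^r\omega_i\,\nu_i\odot\Sigma_i,\qquad
F_j:=\sum_{i=1}^r\omega_i\nu_i^{\otimes j}.
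\end{equation}
Here $(\nu\odot\Sigma)_{abc}=\frac13(\nu_a\Sigma_{bc}+\nu_b\Sigma_{ac}+\nu_c\Sigma_{ab})$.
When all $\Sigma_i$ are diagonal, $K_3$ and $F_3$ agree on the set $\Omega$ of triples of distinct labels. Guo, Nie and Yang \cite{GNY} used the uncentered form of this fact. They decomposed the resulting incomplete tensor and learned generic diagonal mixtures with $r\le d/2-1$ components. They asked what can be done when the covariance matrices are not diagonal.

Some restriction is needed, since three moments do not identify mixtures with unrestricted covariance matrices \cite{ARS}. A classical kind of restriction is a \emph{linear covariance model} \cite{And}: all $\Sigma_i$ belong to a linear space $L$ of symmetric matrices. Band matrices and block diagonal matrices are examples. So are the matrices supported on a given graph, which are used in model-based clustering \cite{FMS}.

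For such a graph, an entry of $F_3$ is visible in $K_3$ only if its three labels are pairwise uncorrelated in the components. If the uncorrelated pairs contain no triangle, then $\Omega$ is empty and there is no incomplete tensor to decompose. We show that the mixture can often be learned anyway. Our method rests on two observations. First, $K_3$ vanishes on the orthogonal complement of $U:=\mathrm{span}\{\nu_1,\ldots,\nu_r\}$, whatever the covariance matrices are. Under a rank condition this determines $U$, and a simple iteration computes it stably. Second, once $U$ is known, \eqref{eq:K} becomes a linear system. Any $(r-2)d+1$ independent constraints on the covariance matrices make the $F_2$ and $F_3$ parts of its solution unique for generic $U$.

\medskip\noindent
{\bf Related Work} \,
Moments of order three are known to suffice for spherical components \cite{HK} and for diagonal ones \cite{GNY}, under nondegeneracy conditions. They also suffice when the variables split into three conditionally independent groups that satisfy rank conditions \cite{AHK,AGHKT}; see \cite{AMR} for the corresponding identifiability theory. Mixtures with one common unknown covariance matrix are studied in \cite{AAR}. Higher order moments allow more diagonal components \cite{GNY2}.

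For unrestricted covariance matrices, Ge, Huang and Kakade \cite{GHK} learn smoothed mixtures with $r=O(\sqrt d)$ from moments of order up to six. More components can be handled for nondegenerate centered mixtures, with moments of order six or higher \cite{BHKX,GKS}. Identifiability at order six is studied in \cite{Blo}. Algorithms for arbitrary mixtures, from \cite{MV} to the recent \cite{PSD}, have running times whose exponent grows with $r$, and this is unavoidable for statistical query algorithms \cite{DKS}. We know of no earlier result at order three for general linear covariance models, or for an unknown covariance graph of linear degree.

Several of our tools have known origins. Tensors of small slice rank are unstable in the sense of invariant theory \cite{BCC}, and instability can be detected by scaling algorithms \cite{BGOWW}. Destabilizing subspaces are extracted from scaling iterations in \cite{FSG,HS}. The iteration of Section~\ref{sc:span} belongs to this family. What we add is an explicit error bound for noisy input. The last step of our learning algorithm is the usual whitening and eigenvalue method \cite{AGHKT,HK}. For unknown graphs we use model-based iterative hard thresholding \cite{BCDH,BD}. The link between missing matrix entries and rigidity theory appears in \cite{SC}.

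\medskip\noindent
{\bf Contributions} \,
Let $L$ be a known linear covariance model that contains the diagonal matrices. In (1)--(3), the parameters are generic and $r\le d/4+1$.
\begin{enumerate}
\item If $\codim L>(r-2)d$, then three moments determine the weights and means. The same holds if the matrices in $L$ share one $(r-1)\times(r-1)$ off-diagonal block of zeros. In both cases, the covariance matrices are determined if and only if an explicit linear map is injective (Theorem~\ref{thm:ident}). Codimension $(r-2)(d-r+2)$ is not enough (Proposition~\ref{prop:sharp}).

\item In these cases the determined parameters are computed stably. The time is polynomial in $d$ and in the logarithms of the condition numbers and the inverse accuracy (Theorem~\ref{thm:learn}). For every $L$ as above, if three moments identify even one mixture with $r^*$ components, then the algorithm recovers generic mixtures with up to $\lceil r^*/4\rceil$ components (Corollary~\ref{cor:quarter}).

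\item For covariance graphs and $r\ge4$, we find exact thresholds (Theorem~\ref{thm:graph}). All graphs of maximum degree at most $\Delta$ give identifiable models if and only if $2\Delta+r\le d+3$. Bandwidth $w$ gives an identifiable model if and only if $2w+r\le d+1$. The connectivity of the graph of zeros that guarantees identifiability is of order $r^2$.

\item The graph need not be known. A bound on its degree suffices if a rank condition holds and $U$ is far from sparse vectors (Theorem~\ref{thm:unknown}). For polynomially bounded, nondegenerate parameters with randomly rotated means and perturbed variances, this gives polynomial time and sample size for $r,\Delta\le c_0d$, where $c_0>0$ is an absolute constant (Corollary~\ref{cor:samples}). The components may overlap almost completely. Such models have up to a constant times $d^3$ parameters, the same order as the number of moments used.
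\end{enumerate}
For diagonal covariance matrices themselves, the range in \cite{GNY} is larger than ours, and $M_2$ is not used there.

Section~\ref{sc:pre} fixes notation and introduces the rank condition. Section~\ref{sc:span} computes the subspace $U$. Section~\ref{sc:ident} proves the identifiability results, and Section~\ref{sc:learn} gives the learning algorithms. Section~\ref{sc:graph} determines the thresholds for covariance graphs. Section~\ref{sc:con} lists open questions.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
Throughout, $k:=r-1$ and $[n]:=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_2$ is the operator norm. The $j$th largest singular value of $A$ is $s_j(A)$. The orthogonal projector onto a subspace $U$ is $\Pi_U$.

The space of symmetric tensors of order $j$ over $U$ is $\Sy^j(U)$. We identify a symmetric tensor $\cT$ with the form $\cT(x)=\langle\cT,x^{\otimes j}\rangle$, and $\odot$ is the product of forms. The span of all $p\odot Q$ with $p\in U$ and $Q\in L$ is $U\odot L$. For $\cT$ of order three and a matrix $g$, we write $g\cdot\cT:=(g\otimes g\otimes g)\cT$. The $d\times d^2$ flattening of $\cT$ is $\Flat(\cT)$. For a vector $x$, the matrix $\cT[x]$ has entries $\sum_a x_a\cT_{abc}$.

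\emph{Generic} means outside a set of Lebesgue measure zero. Constants inside $O(\cdot)$ are absolute. Running time counts operations on real numbers, together with eigenvalue and singular value decompositions of matrices of size polynomial in $d$.

\subsection*{Moments in a basis of $U$}
Suppose the means are affinely independent, so that $\dim U=k$. Let $P=[p_1\,\cdots\,p_k]$ be an orthonormal basis of $U$, and let $R:=I-\Pi_U$. Define
\[
C_j:=\sum_{i=1}^r\omega_i(P^T\nu_i)^{\otimes j},\qquad
Q_0:=\sum_{i=1}^r\omega_i\Sigma_i,\qquad
Q_s:=\sum_{i=1}^r\omega_i(p_s^T\nu_i)\Sigma_i\quad(s\in[k]).
\]
Then \eqref{eq:K} reads
\begin{equation}\label{eq:lin}
K_2=PC_2P^T+Q_0,\qquad K_3=P\cdot C_3+3\sum_{s=1}^kp_s\odot Q_s.
\end{equation}
In particular,
\begin{equation}\label{eq:compress}
R\cdot K_3=0,\qquad RK_2R=RQ_0R,\qquad RK_3[p_s]R=RQ_sR.
\end{equation}
The following standard computation passes from $C_2,C_3,Q_0,\ldots,Q_k$ to the parameters. For $\xi\in\re^k$, let
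\begin{equation}\label{eq:N}
N(\xi):=\begin{bmatrix}0&\xi^T\\ \xi&(C_2^{-1/2}\cdot C_3)[\xi]\end{bmatrix}\in\re^{r\times r}.
\end{equation}

\begin{lemma}\label{lem:simplex}
Suppose the means are affinely independent. Let $z_i:=C_2^{-1/2}P^T\nu_i$ and $v_i:=\sqrt{\omega_i}\,(1,z_i)$. Then $v_1,\ldots,v_r$ are orthonormal eigenvectors of $N(\xi)$, with eigenvalues $\xi^Tz_i$. Moreover, $\|z_i-z_j\|\ge2$ for $i\ne j$, and
\begin{equation}\label{eq:recover}
\mu_i=M_1+PC_2^{1/2}z_i,\qquad
\Sigma_i=Q_0+\sum_{s=1}^k(C_2^{-1/2}z_i)_s\,Q_s.
\end{equation}
For fixed weights and means and any linear space $L$ of symmetric matrices, the map $(\Sigma_1,\ldots,\Sigma_r)\mapsto(Q_0,\ldots,Q_k)$ is a linear bijection of $L^r$.
\end{lemma}
\begin{proof}
We have $\sum_i\omega_iz_i=0$ and $\sum_i\omega_iz_iz_i^T=I_k$. Hence $\sum_iv_iv_i^T=I_r$, so the $r$ vectors $v_i$ are orthonormal. Comparing blocks gives $N(\xi)=\sum_i(\xi^Tz_i)v_iv_i^T$. Orthonormality says that $\omega_j(1+z_i^Tz_j)=\delta_{ij}$. Therefore $\|z_i-z_j\|^2=1/\omega_i+1/\omega_j\ge4$ for $i\ne j$. The first formula in \eqref{eq:recover} restates the definition of $z_i$. The right side of the second equals $\sum_j\omega_j(1+z_i^Tz_j)\Sigma_j=\Sigma_i$. This formula gives a left inverse of the linear map in the last claim.
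\end{proof}

\subsection*{Regular mixtures}
For an integer $m>2k$, define
\[
\varsigma_m:=\min\Big\{s_m\Big(R\Big(\sum_{i=1}^r\beta_i\Sigma_i\Big)R\Big):\ \sum_{i=1}^r\beta_i=0,\ \|\beta\|=1\Big\}.
\]
We call the mixture \emph{$m$-regular} if its means are affinely independent and $\varsigma_m>0$. In that case we set
\begin{equation}\label{eq:kappa}
\chi:=\frac m{m-2k},\qquad
\kappa:=\max_{i\in[r]}\Big\{d,\ \|\mu_i\|,\ \|\Sigma_i\|,\ \frac1{\omega_i},\ \frac1{s_k(F_2)},\ \frac1{\varsigma_m}\Big\}.
\end{equation}
Note that $1\le\chi\le 2k+1$. For a unit vector $x\in U$, the numbers $\beta_i=\omega_ix^T\nu_i$ have sum zero, and $\|\beta\|^2\ge(\min_i\omega_i)\,x^TF_2x\ge\kappa^{-2}$. So \eqref{eq:compress} gives
\begin{equation}\label{eq:reg}
s_m(RK_3[x]R)\ge\kappa^{-2}\|x\|\qquad\text{for all }x\in U.
\end{equation}

Perturbing only the variances makes a mixture regular. The first part of the next proof is an elementary version of the eigenvalue counting estimates for random Schr\"odinger operators \cite{CGK}.

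\begin{lemma}\label{lem:smooth}
Fix affinely independent means, a number $\Lambda\ge1$, and symmetric matrices $\bar\Sigma_i$ with $\|\bar\Sigma_i\|_2\le\Lambda$. Let $\Sigma_i=\bar\Sigma_i+\diag(\zeta_{i1},\ldots,\zeta_{id})$, where the $\zeta_{ia}$ are independent and uniform on $[0,1/\Lambda]$. If $\ell:=d-k-m+1\ge k$, then
\[
\Prob(\varsigma_m\le t)\le(20d^6\Lambda^2)^\ell\,t^{\ell-k+1}\qquad(0<t\le1).
\]
In particular, if $d\ge4k$ and $L$ contains the diagonal matrices, then a generic mixture with covariance matrices in $L$ is $(2k+1)$-regular.
\end{lemma}
\begin{proof}
We use the following fact twice. Every subspace of a coordinate space has a basis matrix that contains an identity matrix of full size and has all entries in $[-1,1]$. To see this, choose a maximal minor of largest absolute value and apply Cramer's rule.

Let $n:=d-k$. Consider $Z=A+\diag(\eta_1,\ldots,\eta_n)$, where $A$ is a fixed symmetric matrix and the $\eta_a$ are independent with densities at most $f$. We claim that
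\begin{equation}\label{eq:minami}
\Prob(s_m(Z)\le u)\le(2n^2fu)^\ell .
\end{equation}
If $s_m(Z)\le u$, then $\|Zv\|\le u\|v\|$ on a subspace of dimension $n-m+1=\ell$. Apply the fact above to this subspace. We get a set $J\subseteq[n]$ of size $\ell$ such that, for every $a\in J$, the following event $E_{J,a}$ holds: the principal submatrix $Z_a$ on $\{a\}\cup J^c$ has a vector $v$ with
\[
v_a=1,\qquad \|v\|\le\sqrt n,\qquad \|Z_av\|\le u\sqrt n .
\]
Fix $J$ and condition on the $\eta_b$ with $b\notin J$. Then $E_{J,a}$ depends only on $\eta_a$. Suppose it holds for two values $\eta_a,\eta_a'$, with matrices $Z_a,Z_a'$ and vectors $v,v'$. Then $|\eta_a-\eta_a'|=|v'^T(Z_a-Z_a')v|\le2nu$. So these $\ell$ events are conditionally independent, each of probability at most $2nuf$. Summing over the at most $n^\ell$ sets $J$ proves \eqref{eq:minami}.

Next, let $B\in\re^{d\times n}$ be a basis matrix of $U^\perp$ as in the fact above. Then $\|B\|_2\le d$ and $RB=B$. Fix a unit vector $\beta$ and let $X:=\sum_i\beta_i\Sigma_i$. Condition on the $\zeta_{ia}$ whose label $a$ is outside the identity rows of $B$. Then $B^TXB$ has the form of $Z$, with $f=\sqrt r\Lambda$. Since $s_m(B^TXB)\le d^2s_m(RXR)$, we obtain
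\[
\Prob\big(s_m(RXR)\le2t\big)\le(4d^5\Lambda t)^\ell .
\]
The function $\beta\mapsto s_m(RXR)$ is $2d\Lambda$-Lipschitz. The admissible $\beta$ form a sphere of dimension $k-1$. It has a net of mesh $t/(2d\Lambda)$ with at most $2k(5d\Lambda/t)^{k-1}$ points \cite[Proposition~2.1]{RV}. A union bound over the net, with $2k\le5d\Lambda$ and $k\le\ell$, proves the inequality.

For $m=2k+1$ and $d\ge4k$ we have $\ell=d-3k\ge k$. Let $t\to0$. For fixed means, the closed set $\{\varsigma_m=0\}\subseteq L^r$ meets every translate of the space of diagonal tuples in a null set. Fubini's theorem gives the last claim.
\end{proof}

\section{Computing the Span of the Means}\label{sc:span}

This section is about a problem on tensors. We are given an approximation of a tensor $\cT\in\Sy^3(\re^d)$ that vanishes on $U^\perp$, where $U$ is an unknown subspace of dimension $k$. We look for $U$. Equivalently, we look for the linear factors in a slice decomposition $\cT=\sum_{s=1}^kp_s\odot A_s$. The flattening of $\cT$ typically has full rank, and its leading singular vectors can be far from $U$.

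However, $U$ always carries at least one third of the squared norm of the flattening. Hence so does the leading singular subspace of dimension $k$. Shrinking that subspace reduces the norm of $\cT$ at a definite rate, and the new tensor again vanishes on a subspace of codimension $k$. We will see that this rate can be kept up only if the accumulated transformation shrinks all of $U$.

\begin{alg}\label{alg:span}
(The linear part of a slice decomposition.)
\begin{itemize}
\item[Input:] A tensor $\widehat\cT\in\Sy^3(\re^d)$ and integers $k\ge1$, $\tau\ge3$.
\item[1.] Let $g_0:=I_d$.
\item[2.] For $t=0,\ldots,\tau^2-1$, let $\Pi_t$ be the projector onto the span of $k$ leading left singular vectors of $\Flat(g_t\cdot\widehat\cT)$, and let
\[
g_{t+1}:=\big(I-\Pi_t+e^{-1/\tau}\Pi_t\big)g_t .
\]
\item[3.] Let $g:=g_{\tau^2}$ and $\widehat B:=\Flat\big((I\otimes g\otimes g)\widehat\cT\big)$.
\item[Output:] The span $\widehat U$ of $k$ leading left singular vectors of $\widehat B$.
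\end{itemize}
\end{alg}

\begin{theorem}\label{thm:span}
Let $\dim U=k$ and $R=I-\Pi_U$. Suppose $\cT\in\Sy^3(\re^d)$ satisfies
\begin{itemize}
\item[(i)] $R\cdot\cT=0$;
\item[(ii)] $s_m(R\cT[x]R)\ge\sigma\|x\|$ for all $x\in U$, where $m>2k$ and $\sigma>0$.
\end{itemize}
If $\|\widehat\cT-\cT\|\le e^{-\tau}\|\cT\|$, then the output of Algorithm~\ref{alg:span} satisfies
\[
\|\Pi_{\widehat U}-\Pi_U\|_2\le\Big(\frac{24\|\cT\|}{\sigma}\Big)^{3\chi}e^{-\tau},
\qquad \chi=\frac{m}{m-2k}.
\]
\end{theorem}
\begin{proof}
By scaling, assume $\|\cT\|=1$, so that $\sigma\le1$. Let $\eps:=e^{-\tau}$. Each factor in Step~2 has $k$ singular values $e^{-1/\tau}$, and the others are $1$. Hence
\begin{equation}\label{eq:g}
\|g_t\|_2\le1,\qquad s_d(g)\ge\eps,\qquad \det g=\eps^k .
\end{equation}

First, we bound $\|g\cdot\cT\|$ from above. Let $\mathcal A$ be a symmetric tensor of order three and let $\Pi$ be an orthogonal projector. Writing $I=\Pi+(I-\Pi)$ in each mode splits $\mathcal A$ into eight orthogonal parts. Let $w_j$ be the total squared norm of the parts with exactly $j$ factors $\Pi$. By symmetry,
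\begin{equation}\label{eq:third}
3\|\Pi\Flat(\mathcal A)\|^2=\sum_{j=0}^3jw_j\ge\|\mathcal A\|^2-w_0 .
\end{equation}
Take $\mathcal A=g_t\cdot\widehat\cT$, and let $a_t:=\|\mathcal A\|$. For the projector $\Pi$ onto $g_tU$, condition (i) gives $(I-\Pi)g_t\cdot\cT=0$, so $w_0\le\eps^2$. The projector $\Pi_t$ maximizes the left side of \eqref{eq:third} among projectors of rank $k$. Thus its numbers $w_j$ satisfy $\sum_jjw_j\ge a_t^2-\eps^2$. Let $\theta:=2/\tau-6/\tau^2\in[0,1)$. Since $e^{-2j/\tau}\le1-\theta j$ for $0\le j\le3$,
\[
a_{t+1}^2=\sum_{j=0}^3e^{-2j/\tau}w_j\le a_t^2-\theta(a_t^2-\eps^2).
\]
By induction, $a_{\tau^2}^2\le\eps^2+(1-\theta)^{\tau^2}a_0^2\le\eps^2+e^6\eps^2a_0^2$. As $a_0\le1+e^{-3}$, we get
\begin{equation}\label{eq:upper}
\|g\cdot\cT\|\le a_{\tau^2}+\eps\le24\eps .
\end{equation}

Second, we bound $\|g\cdot\cT\|$ from below. Define $\alpha$ by $\|g\Pi_U\|_2=\alpha\eps$. Then $\alpha\ge1$ by \eqref{eq:g}. Let $R':=I-\Pi_{gU}$, and let $h:U^\perp\to(gU)^\perp$ be the restriction of $R'g$. Then $R'g=hR$ and $\|h\|_2\le1$. In orthonormal bases adapted to $U$ and $gU$, the matrix $g$ is block triangular, with diagonal blocks $g|_U$ and $h$. So \eqref{eq:g} gives $|\det h|\ge\alpha^{-k}$. Every singular value of the exterior power $\wedge^mh$ is at least $|\det h|$, because $h$ is a contraction. Hence, for a symmetric operator $X$ on $U^\perp$,
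\[
\|hXh^T\|_2^m\ge\|\wedge^m(hXh^T)\|_2\ge|\det h|^2\,\|\wedge^mX\|_2\ge\alpha^{-2k}s_m(X)^m .
\]
Apply this to $X=R\cT[x]R$, which equals $R\cT[\Pi_Ux]R$ by (i). With (ii), we obtain
\begin{equation}\label{eq:lower}
\|g\,\cT[x]\,g^T\|\ge\sigma\alpha^{-2k/m}\|\Pi_Ux\|\qquad\text{for all }x\in\re^d .
\end{equation}
Choose a unit vector $z$ with $\|\Pi_Ug^Tz\|=\alpha\eps$. Since $(g\cdot\cT)[z]=g\,\cT[g^Tz]\,g^T$, we get $\|g\cdot\cT\|\ge\sigma\alpha^{1/\chi}\eps$. Comparing with \eqref{eq:upper} gives
\begin{equation}\label{eq:alpha}
\alpha\le(24/\sigma)^\chi .
\end{equation}

Finally, let $B:=\Flat((\Pi_U\otimes g\otimes g)\cT)$. By \eqref{eq:lower}, its column space is $U$ and $s_k(B)\ge\sigma/\alpha$. Condition (i) implies
\[
(R\otimes I\otimes I)\cT=(R\otimes\Pi_U\otimes I)\cT+(R\otimes R\otimes\Pi_U)\cT ,
\]
so $\|(R\otimes g\otimes g)\cT\|\le2\alpha\eps$. Thus $\|\widehat B-B\|\le3\alpha\eps$. Since $B$ has rank $k$,
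\[
s_k(B)\,\|(I-\Pi_{\widehat U})\Pi_U\|_2\le\|(I-\Pi_{\widehat U})B\|_2
\le s_{k+1}(\widehat B)+\|\widehat B-B\|_2\le6\alpha\eps .
\]
The two subspaces have the same dimension, so $\|\Pi_{\widehat U}-\Pi_U\|_2\le6\alpha^2\eps/\sigma$. The conclusion follows from \eqref{eq:alpha}.
\end{proof}

\begin{remark}
The algorithm needs no starting point, and it does not use $m$ or $\sigma$. When $m\ge3k$, the exponent $3\chi$ is at most $9$, even if $k$ is proportional to $d$. This leads to the polynomial sample size in Corollary~\ref{cor:samples}.
\end{remark}

\section{Identifiability in Linear Covariance Models}\label{sc:ident}

Let $L\subseteq\Sy^2(\re^d)$ be a linear space, with orthogonal complement $L^\perp$. Once $U$ is known, \eqref{eq:lin} is a linear system for $C_2,C_3$ and $Q_0,\ldots,Q_k\in L$. There are two possible ambiguities. A tensor in $\Sy^3(U)$ may lie in $U\odot L$, and then it can be absorbed by the covariance matrices. Also, there may be a \emph{syzygy} of $L$ on $U$, that is, a relation
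\begin{equation}\label{eq:syz}
p_1\odot X_1+\cdots+p_k\odot X_k=0,\qquad X_1,\ldots,X_k\in L\ \text{ not all zero},
\end{equation}
for a basis $p_1,\ldots,p_k$ of $U$. Its existence does not depend on the basis.

We say that $L$ is \emph{$r$-free} if it has no syzygy on some subspace of dimension $r-1$. This says that a matrix depending linearly on $p_1,\ldots,p_k$ has full column rank. So it then holds for generic subspaces, and it can be tested at one random point.

We say that $L$ is \emph{$r$-constrained} if, for every subspace $W$ of dimension $r-2$, there is a nonzero $Y\in L^\perp$ with $YW=0$. This condition removes the first ambiguity.

\begin{lemma}\label{lem:key}
The space $L$ is $r$-constrained in each of the following cases:
\begin{itemize}
\item[(a)] $\codim L>(r-2)d$;
\item[(b)] there are disjoint sets $J_1,J_2\subseteq[d]$ of size $r-1$ such that all matrices in $L$ vanish on $J_1\times J_2$.
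\end{itemize}
If $L$ is $r$-constrained, then a generic subspace $U$ of dimension $r-1$ satisfies
\begin{equation}\label{eq:transversal}
\Sy^3(U)\cap(U\odot L)=0,\qquad \Sy^2(U)\cap L=0 .
\end{equation}
\end{lemma}
\begin{proof}
The condition $YW=0$ consists of $(r-2)d$ linear equations, which gives (a). For (b), choose nonzero vectors $x_1,x_2\perp W$, supported on $J_1$ and $J_2$ respectively, and take $Y=x_1\odot x_2$.

Now let $L$ be $r$-constrained. Call a matrix $P=[p_1\,\cdots\,p_k]$ of rank $k$ \emph{good} if some $Y\in L^\perp$ satisfies
\[
Yp_2=\cdots=Yp_k=0,\qquad p_1^TYp_1\ne0 .
\]
The good matrices form a semialgebraic set. For fixed independent $p_2,\ldots,p_k$, a nonzero $Y\in L^\perp$ satisfies the equations, and then almost every $p_1$ satisfies the inequality. So almost every $P$ is good. For each invertible $A\in\re^{k\times k}$, the map $P\mapsto PA$ preserves null sets. By Fubini's theorem, almost every $P$ has the property that $PA$ is good for almost every $A$. Thus almost every basis of a generic $U$ is good.

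Take such a $U$, a tensor $\cC\in\Sy^3(U)\cap(U\odot L)$, and a good basis $p_1,\ldots,p_k$ with its matrix $Y$. Write $\cC=\sum_sp_s\odot X_s$ with $X_s\in L$. Let $W$ be the span of $p_2,\ldots,p_k$. Let $q\in U$ be the first vector of the dual basis, so that $q\perp W$ and $p_1^Tq=1$. For $x\in W^\perp$ we have $\Pi_Ux=(p_1^Tx)q$, and therefore
\[
(p_1^Tx)^3\,\cC(q)=\cC(x)=(p_1^Tx)\,x^TX_1x .
\]
The linear form $p_1^Tx$ is not identically zero on $W^\perp$. Cancelling it shows that the quadratic form $X_1-\cC(q)p_1p_1^T$ vanishes on $W^\perp$. The matrix $Y$ is a linear combination of matrices $xx^T$ with $x\in W^\perp$. Hence
\[
0=\langle Y,X_1\rangle=\cC(q)\,p_1^TYp_1 ,
\]
and $\cC(q)=0$. As the good basis varies, $q$ ranges over a dense subset of $U$. So $\cC=0$.

Finally, if $X\in\Sy^2(U)\cap L$, then $p_1\odot X\in\Sy^3(U)\cap(U\odot L)$, and so $X=0$.
\end{proof}

\begin{theorem}\label{thm:ident}
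Let $2\le r\le d/4+1$. Suppose $L$ contains the diagonal matrices and is $r$-constrained, for instance $\codim L>(r-2)d$. Consider a generic mixture with $r$ components and covariance matrices in $L$.
\begin{itemize}
\item[(i)] Every mixture with at most $r$ components, covariance matrices in $L$, and the same $M_1,M_2,M_3$ has the same weights and means, up to a permutation.
\item[(ii)] If $L$ is $r$-free, it also has the same covariance matrices. Otherwise, infinitely many choices of covariance matrices in $L$ give the same $M_1,M_2,M_3$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:smooth} and~\ref{lem:key}, the given mixture is $(2k+1)$-regular and satisfies \eqref{eq:transversal}. Mark the data of the second mixture with primes. Then $\dim U'\le k$, and $K_3$ vanishes on $U'^\perp$. For $x\in U'^\perp$, the quadratic form $K_3[x]$ vanishes on $U^\perp\cap U'^\perp$. This space has codimension at most $k$ in $U^\perp$, so $RK_3[x]R$ has rank at most $2k$. But this matrix equals $RK_3[\Pi_Ux]R$, so \eqref{eq:reg} forces $\Pi_Ux=0$. Thus $U\subseteq U'$, and hence $U=U'$. In particular, the second mixture has $r$ affinely independent means.

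By \eqref{eq:K}, we have $F_3-F_3'\in\Sy^3(U)\cap(U\odot L)$ and $F_2-F_2'\in\Sy^2(U)\cap L$. So $C_2=C_2'$ and $C_3=C_3'$. For generic $\xi$, the matrix $N(\xi)$ has distinct eigenvalues. Its unit eigenvectors with positive first entry are then unique, and Lemma~\ref{lem:simplex} gives (i).

It follows that $Q_0=Q_0'$ and $\sum_sp_s\odot(Q_s-Q_s')=0$. If $L$ is $r$-free, then $Q_s=Q_s'$ for generic $U$, and \eqref{eq:recover} gives $\Sigma_i=\Sigma_i'$. Otherwise, take a syzygy \eqref{eq:syz} on $U$ and replace $Q_s$ by $Q_s+tX_s$. By Lemma~\ref{lem:simplex} this changes the covariance matrices within $L$. They stay positive definite for small $t$, and the moments \eqref{eq:lin} do not change.
\end{proof}

\begin{example}
Let $r=2$ and $d\ge4$, and assume only that $(\Sigma_1)_{12}=(\Sigma_2)_{12}=0$. The set $\Omega$ is empty. Generically, the cubic form $K_3$ has a unique linear factor $p$ up to scaling, and $p$ spans $U$. With $\|p\|=1$, the quotient is $C_3pp^T+3Q_1$. Its $(1,2)$ entry gives the number $C_3$, and the $(1,2)$ entry of $K_2$ gives $C_2$. So one common zero entry determines the whole mixture.
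\end{example}

The codimension bound cannot be improved much.

\begin{prop}\label{prop:sharp}
Let $2\le r\le d+1$, and let $L$ consist of the block diagonal matrices with blocks of sizes $d-r+2$ and $r-2$. Then $\codim L=(r-2)(d-r+2)$. For every mixture with $r$ affinely independent means and covariance matrices in $L$, the means are not determined by $M_1,M_2,M_3$ within this model.
\end{prop}
\begin{proof}
Write a vector as $x=x'+x''$, with $x'$ supported on the first block and $x''$ on the second. The second block has $k-1$ labels, so there is a nonzero $p\in U$ with $p''=0$. For $u,v\in U$,
\[
p\odot u\odot v=p\odot(u''\odot v''-u'\odot v')+u\odot(p\odot v')+v\odot(p\odot u').
\]
The matrices in parentheses lie in $L$. Hence $p\odot\Sy^2(U)\subseteq U\odot L$.

Choose $x\in U$ with $F_2x=p$. Keep the weights, and replace $\nu_i$ by $\nu_i+t(x^T\nu_i)p$. For small $t$, the new vectors still span $U$ and have weighted mean zero. The matrix $F_2$ changes by $(2t+t^2x^Tp)pp^T\in L$, which is nonzero for small $t\ne0$. The tensor $F_3$ changes by an element of $p\odot\Sy^2(U)$. So both changes can be cancelled in \eqref{eq:lin} by changes of $Q_0,\ldots,Q_k$ within $L$ that tend to zero with $t$. By Lemma~\ref{lem:simplex}, these define positive definite covariance matrices in $L$ for small $t$.
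\end{proof}

Next we compare the assumptions of Theorem~\ref{thm:ident} with the limit for all methods. Let $r^*(L)$ be the largest $r$ for which at least one mixture with $r$ components and covariance matrices in $L$ is determined by $M_1,M_2,M_3$, among such mixtures, up to finitely many choices.

\begin{prop}\label{prop:quarter}
Suppose $L$ contains the diagonal matrices. Then $r^*(L)\le d+1$. If $2\le r\le\lceil r^*(L)/4\rceil$, then $r\le d/4+1$, and $L$ is both $r$-constrained and $r$-free.
\end{prop}
\begin{proof}
Consider a finitely determined mixture with $n+1$ components. Its means are affinely independent. Otherwise there is $\beta\ne0$ with $\sum_i\beta_i=0$ and $\sum_i\beta_i\nu_i=0$, and adding $t\beta_iI/\omega_i$ to $\Sigma_i$ preserves \eqref{eq:K}. So its subspace $U^+$ has dimension $n\le d$. By the last part of the proof of Theorem~\ref{thm:ident}, $L$ has no syzygy on $U^+$.

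Take $n=r^*(L)-1$. The assumption on $r$ says that $4k\le n$, so $4k\le d$. There is no syzygy on any subspace of $U^+$, so $L$ is $r$-free. Moreover, $U^+\odot L$ has dimension $n\dim L$, and it consists of cubic forms that vanish on $(U^+)^\perp$. Therefore
\[
n\dim L\le\binom{d+2}3-\binom{d-n+2}3=\sum_{j=0}^{n-1}\binom{d-j+1}2 .
\]
Since $\binom{d+1}2-\binom{d-j+1}2=jd-\binom j2$, it follows that
\[
\codim L\ge\frac{(n-1)d}2-\frac{(n-1)(n-2)}6\ge\frac{(n-1)d}3>(k-1)d .
\]
Lemma~\ref{lem:key} shows that $L$ is $r$-constrained.
\end{proof}

\section{Learning Non-Diagonal Gaussian Mixtures}\label{sc:learn}

We now combine the previous sections. For $P\in\re^{d\times k}$, let $\Phi_P$ be the linear map on $\Sy^2(\re^k)\times\Sy^3(\re^k)\times L^{k+1}$ given by the right sides of \eqref{eq:lin}:
\[
\Phi_P(C_2,C_3,Q_0,\ldots,Q_k):=\Big(PC_2P^T+Q_0,\ \ P\cdot C_3+3\sum_{s=1}^kp_s\odot Q_s\Big).
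\]
For an orthonormal basis $P$ of $U$, let $\phi$ be the minimum of $1$ and the smallest nonzero singular value of $\Phi_P$. It depends only on $U$ and $L$. The numbers $\kappa$ and $1/\phi$ are the condition numbers of the problem.

\begin{alg}\label{alg:learn}
(Learning Gaussian mixtures in a linear covariance model.)
\begin{itemize}
\item[Input:] The number $r$, a basis of $L$, a tolerance $\eps>0$, and symmetric estimates $\widehat M_1,\widehat K_2,\widehat K_3$, each with error at most $\eps$.
\item[Step 1.] Apply Algorithm~\ref{alg:span} to $\widehat K_3$, with $k=r-1$ and $\tau=\lfloor\ln(\|\widehat K_3\|/(2\eps))\rfloor$. Let $\widehat P$ be an orthonormal basis of its output.
\item[Step 2.] Let $(\widehat C_2,\widehat C_3,\widehat Q_0,\ldots,\widehat Q_k)$ be the least squares solution of minimum norm for $\Phi_{\widehat P}(x)=(\widehat K_2,\widehat K_3)$.
\item[Step 3.] Draw $\xi$ from $\mathcal N(0,I_k)$ and form \eqref{eq:N} from $\widehat C_2,\widehat C_3$. Write its unit eigenvectors as $\pm\sqrt{\hat\omega_i}\,(1,\hat z_i)$.
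\item[Step 4.] Compute $\hat\mu_i,\widehat\Sigma_i$ by using the estimates in \eqref{eq:recover}.
\item[Output:] The parameters $(\hat\omega_i,\hat\mu_i,\widehat\Sigma_i)$, $i\in[r]$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:learn}
Let $r$ and $L$ be as in Theorem~\ref{thm:ident}, and consider a generic mixture with $r$ components and covariance matrices in $L$. Take any $m$ for which it is $m$-regular, for instance $m=2r-1$, and let $\chi,\kappa$ be as in \eqref{eq:kappa}. For $0<\delta<1$, there is a number
\[
\Gamma=\big(\kappa/(\phi\delta)\big)^{O(\chi)}
\]
such that the following holds for all $\eps\le1/\Gamma$. With probability at least $1-\delta$, and up to a permutation, the output of Algorithm~\ref{alg:learn} satisfies
\[
|\hat\omega_i-\omega_i|\le\Gamma\eps,\qquad\|\hat\mu_i-\mu_i\|\le\Gamma\eps .
\]
If $L$ is $r$-free, then also $\|\widehat\Sigma_i-\Sigma_i\|\le\Gamma\eps$. The running time is polynomial in $d$ and $\log(\kappa/\eps)$.
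\end{theorem}
\begin{proof}
We write $a\lesssim\eps$ for $a\le(\kappa/(\phi\delta))^{O(\chi)}\eps$. Each smallness condition below follows from $\eps\le1/\Gamma$, once the constant in the exponent of $\Gamma$ is large enough.

By \eqref{eq:K} and \eqref{eq:reg}, we have $\kappa^{-2}\le\|K_3\|\le\kappa^{O(1)}$. Hence
\[
3\le\tau=O(\log(\kappa/\eps)),\qquad \eps\le e^{-\tau}\|K_3\|,\qquad e^{-\tau}\lesssim\eps .
\]
The bound on $\tau$ gives the running time. By \eqref{eq:compress} and \eqref{eq:reg}, Theorem~\ref{thm:span} applies with $\sigma=\kappa^{-2}$. It gives $\|\Pi_{\widehat U}-\Pi_U\|_2\lesssim\eps$. Aligning principal vectors, we find an orthonormal basis $P$ of $U$ with
\begin{equation}\label{eq:P}
\|\widehat P-P\|_2\lesssim\eps .
\end{equation}

Let $x=(C_2,C_3,Q_0,\ldots,Q_k)$ be the true solution in this basis, and let $\hat x$ be the solution in Step~2. Write $K=(K_2,K_3)$, and similarly $\widehat K$. By \eqref{eq:P}, $\|\Phi_{\widehat P}-\Phi_P\|_2\lesssim\eps$. The map $\Phi_P$ depends polynomially on $P$, and for $P$ of rank $k$ its rank depends only on the column space of $P$. As $U$ is generic, this rank is the largest possible. So $\Phi_{\widehat P}$ has the same rank, and its nonzero singular values are at least $\phi/2$. Thus $\|\hat x\|\le2\|\widehat K\|/\phi$. Since $\hat x$ minimizes the residual,
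\[
\|\Phi_P(\hat x-x)\|\le\|\Phi_{\widehat P}-\Phi_P\|_2\,(\|x\|+\|\hat x\|)+2\|\widehat K-K\|\lesssim\eps .
\]
Hence the distance from $\hat x-x$ to $\ker\Phi_P$ is $\lesssim\eps$. By \eqref{eq:transversal}, the first two parts of every kernel vector are zero. So $\|\widehat C_j-C_j\|\lesssim\eps$ for $j=2,3$. If $L$ is $r$-free, the kernel is zero, and $\|\widehat Q_s-Q_s\|\lesssim\eps$ as well.

By Lemma~\ref{lem:simplex}, each $\xi^T(z_i-z_j)$ with $i\ne j$ is a centered Gaussian variable of variance at least $4$. With probability at least $1-\delta$, all these variables have absolute value at least $\delta/r^2$, and $\|\xi\|^2\le2k/\delta$. Assume this event. We have $\kappa^{-1}I\preceq C_2\preceq4\kappa^2I$. The square root and its inverse are therefore $\kappa^{O(1)}$-Lipschitz within distance $1/(2\kappa)$ of $C_2$. So the matrix in Step~3 differs from $N(\xi)$ by $\lesssim\eps$. The eigenvalues of $N(\xi)$ are at least $\delta/r^2$ apart. By the Davis--Kahan theorem \cite{DK}, the computed unit eigenvectors differ from $\pm v_i$ by $\lesssim\eps$.

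The first entry of $v_i$ is $\sqrt{\omega_i}\ge\kappa^{-1/2}$. This fixes the signs, and it gives $|\hat\omega_i-\omega_i|\lesssim\eps$ and $\|\hat z_i-z_i\|\lesssim\eps$. All factors in \eqref{eq:recover} have norm at most $\kappa^{O(1)}$, so the remaining bounds follow.
\end{proof}

If the moments are exact, then $\eps$ can be chosen freely. Accuracy $\rho<1$ is reached with $\eps=\rho/\Gamma$. Since $\chi\le d$, the time is then polynomial in $d$ and $\log(\kappa/(\phi\delta\rho))$. Together with Proposition~\ref{prop:quarter}, this proves the following.

\begin{cor}\label{cor:quarter}
Let $L$ be any linear space of symmetric matrices that contains the diagonal matrices, and let $2\le r\le\lceil r^*(L)/4\rceil$. From the exact moments $M_1,M_2,M_3$ of a generic mixture with $r$ components and covariance matrices in $L$, Algorithm~\ref{alg:learn} computes all parameters to accuracy $\rho$, with probability at least $1-\delta$. Its time is polynomial in $d$ and $\log(\kappa/(\phi\delta\rho))$.
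\end{cor}

\begin{remark}\label{rem:samples}
The average of $y^{\otimes j}$ over $n$ samples has mean squared error at most $\bE\|y\|^{2j}/n$. Also, $K_2$ and $K_3$ are polynomials of degree at most three in $M_1,M_2,M_3$. By Markov's inequality, $n=\kappa^{O(1)}/(\delta\eps^2)$ samples give the input of Algorithm~\ref{alg:learn} with probability at least $1-\delta$. So the sample size is polynomial in $\kappa$, $1/\phi$, $1/\delta$ and $1/\rho$ when $m\ge3k$. We do not claim a polynomial bound on $1/\phi$ for every $L$.
\end{remark}

\subsection{Unknown covariance graphs}

For a graph $G$ on $[d]$, let $L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Suppose all $\Sigma_i$ lie in $L_G$, and we know only that $G$ has maximum degree at most $\Delta$. Step~1 of Algorithm~\ref{alg:learn} does not use $L$, so it still applies. After that step, \eqref{eq:compress} gives the matrices $RQ_sR$. It remains to recover each $Q_s$ from its compression.

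Let $\mathcal D_\Delta$ be the union of the spaces $L_G$ over all graphs of maximum degree at most $\Delta$. For a symmetric matrix $A$, let $\mathcal H(A)$ be a nearest point of $\mathcal D_\Delta$. It keeps the diagonal of $A$ and the entries on a subgraph of degree at most $\Delta$ that maximizes the sum of the weights $A_{ab}^2$. This is a weighted simple $b$-matching problem, which can be solved in strongly polynomial time \cite[Chapter~33]{Sch}. We replace Step~2 by the following.
\begin{itemize}
\item[Step 2$'$.] Let $\widehat R:=I-\widehat P\widehat P^T$, $Y_0:=\widehat R\widehat K_2\widehat R$, and $Y_s:=\widehat R\widehat K_3[\hat p_s]\widehat R$ for $s\in[k]$. For each $s=0,\ldots,k$, start from $X_0=0$, iterate
\[
X_{t+1}:=\mathcal H\big(X_t+Y_s-\widehat RX_t\widehat R\big),
\]
and let $\widehat Q_s:=X_{3\tau}$. Then let
\[
\widehat C_2:=\widehat P^T(\widehat K_2-\widehat Q_0)\widehat P,\qquad
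\widehat C_3:=\widehat P^T\cdot\Big(\widehat K_3-3\sum_{s=1}^k\hat p_s\odot\widehat Q_s\Big).
\]
\end{itemize}
The next theorem has no genericity assumption.

\begin{theorem}\label{thm:unknown}
Consider an $m$-regular mixture whose covariance matrices lie in $L_G$, for an unknown graph $G$ of maximum degree at most $\Delta$. Suppose that
\begin{equation}\label{eq:spread}
\|\Pi_Ux\|\le\tfrac13\|x\|\quad\text{for every $x$ with at most $2\Delta+1$ nonzero entries.}
\end{equation}
Then Algorithm~\ref{alg:learn} with Step~2$\,'$ satisfies the conclusions of Theorem~\ref{thm:learn}, including the bound for the covariance matrices, with $\Gamma=(\kappa/\delta)^{O(\chi)}$.
\end{theorem}
\begin{proof}
Use the symbol $\lesssim$ as before, with $\phi$ replaced by $1$. The analysis of Steps~1, 3 and~4 used only $m$-regularity. So it is enough to show that Step~2$'$ has errors $\lesssim\eps$.

By \eqref{eq:P}, we may assume that \eqref{eq:spread} holds for $\widehat U$ with the constant $2/5$. The map $\mathcal S(Z):=Z-\widehat RZ\widehat R$ is an orthogonal projector on symmetric matrices. Suppose each column of a symmetric matrix $Z$ has at most $2\Delta+1$ nonzero entries. Applying the bound for $\widehat U$ to each column gives
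\begin{equation}\label{eq:rip}
\|\mathcal S(Z)\|^2\le2\|\Pi_{\widehat U}Z\|^2\le\tfrac8{25}\|Z\|^2 .
\end{equation}
Fix $s$. By \eqref{eq:compress} and \eqref{eq:P}, the matrix $E:=Y_s-\widehat RQ_s\widehat R$ has norm $\lesssim\eps$. Let $Z_t:=X_t-Q_s$. Both $X_t$ and $Q_s$ lie in $\mathcal D_\Delta$, so \eqref{eq:rip} applies to $Z_t$. The argument of $\mathcal H$ is $A_t=Q_s+\mathcal S(Z_t)+E$. Expanding $\|X_{t+1}-A_t\|^2\le\|Q_s-A_t\|^2$, we get
\[
\|Z_{t+1}\|^2\le2\langle\mathcal S(Z_{t+1}),\mathcal S(Z_t)\rangle+2\langle Z_{t+1},E\rangle
\le\|Z_{t+1}\|\big(\tfrac{16}{25}\|Z_t\|+2\|E\|\big).
\]
Since $(16/25)^3<1/e$, it follows that $\|\widehat Q_s-Q_s\|\le e^{-\tau}\|Q_s\|+6\|E\|\lesssim\eps$. The bounds for $\widehat C_2$ and $\widehat C_3$ now follow from \eqref{eq:lin} and \eqref{eq:P}.
\end{proof}

\begin{cor}\label{cor:samples}
There is an absolute constant $c_0>0$ with the following property. Let $2\le r\le c_0d$, $\Delta\le c_0d$ and $\Lambda\ge1$. Start with any mixture whose covariance matrices lie in $L_G$, for a graph $G$ of maximum degree at most $\Delta$, such that
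\[
\omega_i\ge1/\Lambda,\qquad s_k(F_2)\ge1/\Lambda,\qquad\|\mu_i\|\le\Lambda,\qquad\|\Sigma_i\|_2\le\Lambda .
\]
Apply one uniformly random orthogonal matrix to all the means, and add an independent uniform number from $[0,1/\Lambda]$ to each variance. Given $r,\Delta,\Lambda$ but not $G$, all parameters of the resulting mixture can be learned to accuracy $\rho$ from its first three empirical moments, with probability at least $1-\delta-e^{-c_0d}$. The time and the number of samples are polynomial in $d$, $\Lambda$, $1/\delta$ and $1/\rho$.
\end{cor}
\begin{proof}
The subspace $U$ is distributed as the column space of a $d\times k$ matrix $A$ with independent standard Gaussian entries. Let $A_J$ consist of the rows in a set $J$. If $x$ is supported on $J$, then $\|\Pi_Ux\|\le\|A_J\|_2\|x\|/s_k(A)$. By \cite[Theorem~II.13]{DS}, each of the bounds
\[
s_k(A)\ge0.9\sqrt d-\sqrt k,\qquad\|A_J\|_2\le\sqrt{|J|}+\sqrt k+0.1\sqrt d
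\]
fails with probability at most $e^{-d/200}$. There are at most $(e/(3c_0))^{3c_0d}$ sets $J$ of size $2\Delta+1\le3c_0d$. For small $c_0$, a union bound gives \eqref{eq:spread} with probability at least $1-e^{-c_0d}$.

Now fix the means. We may assume $d\ge6k$. Apply Lemma~\ref{lem:smooth} with $m=3k$. Then $\ell\ge2k$, so $\ell-k+1\ge\ell/2$. Hence $\varsigma_m>(\delta/(60d^6\Lambda^2))^2$ with probability at least $1-\delta/3$. On this event $\chi=3$, and $\kappa$ is bounded by a fixed polynomial in $d$, $\Lambda$ and $1/\delta$. Apply Remark~\ref{rem:samples} and Theorem~\ref{thm:unknown}, each with failure probability $\delta/3$.
\end{proof}

\section{Thresholds for Covariance Graphs}\label{sc:graph}

We return to a known graph $G$. Let $H$ be its complement, so that the edges of $H$ are the positions of the zeros. We call $G$ \emph{$r$-identifying} if a generic mixture with $r$ components and covariance matrices in $L_G$ is determined, within this model and up to a permutation, by $M_1,M_2,M_3$. The band graph of width $w\le d-1$ joins $a\ne b$ when $|a-b|\le w$.

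We use Vill\'anyi's theorem \cite{Vil} that every $D(D+1)$-connected graph is generically rigid in $\re^D$. In its infinitesimal form \cite{AR}, it says the following. Place the vertices at generic points $x_a\in\re^D$. If vectors $v_a\in\re^D$ satisfy $(v_a-v_b)^T(x_a-x_b)=0$ for all edges $ab$, then they satisfy it for all pairs $a,b$.

\begin{theorem}\label{thm:graph}
Let $4\le r\le d/4+1$.
\begin{itemize}
\item[(i)] All graphs on $[d]$ of maximum degree at most $\Delta$ are $r$-identifying if and only if $2\Delta+r\le d+3$.
\item[(ii)] The band graph of width $w$ is $r$-identifying if and only if $2w+r\le d+1$.
\item[(iii)] If $H$ is $(r-1)(r-2)$-connected, then $G$ is $r$-identifying. For every positive integer $n<(r-1)(r-2)/6$ with $2n+2\le d$, there is an $n$-connected $H$ for which $G$ is not $r$-identifying.
\end{itemize}
In all the positive cases, $L_G$ is $r$-constrained and $r$-free, so Theorem~\ref{thm:learn} applies.
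\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ident}, the positive claims follow from the last sentence of the statement. For the negative claims it suffices to find a syzygy on a generic $U$, as in the proof of that theorem.

Let $u_a\in\re^k$ be the rows of a basis matrix $P$ of $U$, and assume that any $k$ of them are linearly independent. For $X_1,\ldots,X_k\in L_G$, let $q_{ab}:=((X_1)_{ab},\ldots,(X_k)_{ab})$. Then $q_{ab}=0$ on the edges of $H$. The equation in \eqref{eq:syz} reads
\begin{equation}\label{eq:entry}
u_a^Tq_{bc}+u_b^Tq_{ac}+u_c^Tq_{ab}=0\qquad(a,b,c\in[d]).
\end{equation}

Suppose $H$ has minimum degree at least $k-1$. The triples $(a,a,a)$ and $(a,a,c)$ show that $q_{aa}$ is orthogonal to $u_a$, and to $u_c$ for each $H$-neighbor $c$ of $a$. So $q_{aa}=0$. The triple $(a,a,b)$ then gives $u_a^Tq_{ab}=0$ for all $a,b$. With \eqref{eq:entry}, we obtain the following rule for $a\ne b$:
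\begin{equation}\label{eq:rule}
q_{ab}=0\quad\text{if $q_{ac}=q_{bc}=0$ for $k-2$ labels $c\notin\{a,b\}$.}
\end{equation}

We also need a source of syzygies. Let $[d]=A\cup B$ be a partition with $|A|,|B|\ge k$, and let $\psi$ be a nonzero alternating trilinear form on $\re^k$. Define
\begin{equation}\label{eq:cut}
q_{ab}=q_{ba}:=\psi(u_a,u_b,\cdot)\quad(a\in A,\ b\in B),
\end{equation}
and let $q$ vanish on $A\times A$ and on $B\times B$. Then $q$ is not identically zero. It satisfies \eqref{eq:entry}, because for a triple meeting both parts the two remaining terms cancel. So it is a syzygy of $L_G$ whenever \eqref{eq:cut} vanishes on the edges of $H$ between $A$ and $B$.

(i) Suppose $2\Delta\le d-k+2$. The minimum degree of $H$ is at least $(d+k-4)/2>2(k-1)$. So $H$ has more than $(k-1)d$ edges, and $L_G$ is $r$-constrained. The ends of an edge of $G$ have at least $d-2\Delta\ge k-2$ common neighbors in $H$. By \eqref{eq:rule}, $q=0$.

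Suppose instead that $2\Delta\ge d-k+3$. Choose a set $Z$ of $k-3$ labels, and split the others as evenly as possible into $A$ and $B_0$. Their sizes lie between $k$ and $\Delta$. Let $G$ be the complete bipartite graph between $A$ and $B_0$, and let $B:=B_0\cup Z$. Every edge of $H$ between $A$ and $B$ has an end in $Z$. So $\psi(x,y,z):=\det(x,y,z,(u_c)_{c\in Z})$ gives a syzygy.

(ii) Suppose $2w\le d-k$. Then $H$ has minimum degree at least $d-2w-1\ge k-1$. Since $d-2k+1>w$, each of the first $k$ labels is $H$-adjacent to each of the last $k$. So $L_G$ is $r$-constrained by Lemma~\ref{lem:key}(b). By \eqref{eq:rule}, $q$ vanishes on $S\times S$, where $S$ consists of these $2k$ labels. The same rule lets us add to $S$ any label with $k-2$ $H$-neighbors in $S$, and keep this property.

Add the other labels in order of decreasing distance from $(d+1)/2$. By symmetry, consider a label $a$ with $k<a\le(d+1)/2$. When it is reached, $S$ contains the first $a-1$ and the last $a-1$ labels. If the last $a-1$ labels are all $H$-adjacent to $a$, there are enough neighbors in $S$. If not, then all $H$-neighbors of $a$ lie in $S$, and again there are enough. Hence $q=0$.

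Suppose instead that $2w\ge d-k+1$. The label $a=w+1$ has at most $k-2$ neighbors in $H$. So two independent vectors $p,p'\in U$ vanish on all these neighbors. Then $p\odot e_a$ and $p'\odot e_a$ lie in $L_G$, where $e_a$ is the $a$th unit vector. The identity $p\odot(p'\odot e_a)-p'\odot(p\odot e_a)=0$ is a syzygy.

(iii) Suppose $H$ is $k(k-1)$-connected. It has at least $k(k-1)d/2>(k-1)d$ edges, so $L_G$ is $r$-constrained. To show that it is $r$-free, take $u_a=(1,x_a)$ with generic $x_a\in\re^{k-1}$, and let $X_1,\ldots,X_k$ solve \eqref{eq:entry}. We saw that they have zero diagonals. Contracting \eqref{eq:syz} twice with a vector in $U^\perp$ shows that each quadratic form $X_s$ vanishes on $U^\perp$. Hence, for fixed $s$, there are vectors $y_a\in\re^k$ with $(X_s)_{ab}=y_a^Tu_b+y_b^Tu_a$. The zero diagonal means that $y_a=(-v_a^Tx_a,\,v_a)$ for some $v_a\in\re^{k-1}$. Then
\[
(X_s)_{ab}=-(v_a-v_b)^T(x_a-x_b).
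\]
This vanishes on the edges of $H$. Vill\'anyi's theorem with $D=k-1$ gives $X_s=0$.

For the last claim, split $[d]$ as evenly as possible into $A$ and $B$. Let $H$ consist of the complete graphs on $A$ and on $B$, joined by a matching of $n$ edges. This graph is $n$-connected. Each matching edge $ab$ imposes the $k-2$ linear conditions $\psi(u_a,u_b,\cdot)=0$. Since $n(k-2)<\binom k3$, a nonzero $\psi$ satisfies all of them, and \eqref{eq:cut} is a syzygy.
\end{proof}

\section{Conclusions and Future Work}\label{sc:con}

Three moments can determine a Gaussian mixture even when no entry of the low rank tensor $F_3$ is observed. For generic parameters, free variances and $r\le d/4+1$, any $(r-2)d+1$ independent linear constraints shared by the covariance matrices suffice for the weights and means. The remaining ambiguity is described exactly by the syzygies \eqref{eq:syz}. In every linear model with free variances, Algorithm~\ref{alg:learn} comes within a factor of four of the identifiable number of components. Apart from the sample bounds, the Gaussian assumption enters only through \eqref{eq:K}, which holds whenever the third central moments of the components vanish.

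Several questions remain. Can the factor four in Corollary~\ref{cor:quarter} be removed? Is there a combinatorial description of the graphs $G$ for which $L_G$ is $r$-free? Can three moments be used when each component has its own unknown sparse graph and the union of these graphs is complete, or when the inverses $\Sigma_i^{-1}$ are sparse? The practical performance of the algorithms has not been tested here.

\end{document}
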